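# Ergodicity of gossip and broadcast hard thresholding under noise, for almost every sensing matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gossip and broadcast hard thresholding let a network estimate a vector while exchanging only $k$-sparse messages. With noisy measurements the iterates may oscillate forever, and Ravazzi, Fosson, and Magli left open whether their time averages converge. We settle this question for connected networks with independent activations, more than $k$ measurements in total, and a stepsize below the inverse of the local Lipschitz constants. Fix any signal and any noise that is nonzero at each agent. For almost every sensing matrix, the averages converge almost surely from every initial condition, have finitely many possible limits, and obey a central limit theorem conditionally on the limiting regime. The exceptional matrices cannot be dispensed with: we construct a two-agent instance whose averages diverge almost surely from a suitable initial condition. The positive result follows from an ergodic theorem for random discontinuous maps that contract on average. It holds for almost every member of an analytic family, under a growth bound and a nondegeneracy condition, and it requires no transversality. It also covers regularized nonlinear losses, such as the logistic loss.**

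***Index Terms*—Distributed sparse recovery, gossip algorithms, hard thresholding, iterated random functions, piecewise contractions.**

## I. Introduction

In-network sparse recovery is attractive only if the agents can do it with little communication and little coordination. With this aim, Ravazzi, Fosson, and Magli [1], [2] introduced gossip hard thresholding (GHT) and broadcast hard thresholding (BHT). A randomly activated agent averages its estimate with that of a neighbor, takes a gradient step on its own loss, and keeps the $k$ largest components.

When measurements are noisy, the signal is no longer a fixed point of these updates, and the estimates need not settle. The remedy proposed in [1] is that each agent outputs the running average of its estimates. This works in simulations. The ergodicity of the dynamics and the convergence of the averages were left open in [1, Section VI-C].

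Two features make the problem difficult. Thresholding is discontinuous, so nearby trajectories may separate at any time. The randomness is also discrete: the noise is drawn once, and afterwards only the activations vary. Hence nothing smooths the discontinuities. Convergence can in fact fail, and we show that it fails only exceptionally.

1. We prove an ergodic theorem and a central limit theorem for almost every member of an analytic family of random piecewise maps, in any dimension (Theorem 1). The hypotheses are contraction on average, a growth bound, and nondegeneracy. The growth bound is automatic for affine or uniformly contracting pieces. Nondegeneracy can be checked at a few convenient parameters, however far from those of interest.
2. We deduce that the averages of GHT and BHT converge for almost every sensing matrix, under a stepsize bound (Theorem 2). In compressed sensing, $k+1$ measurements in the whole network suffice for this convergence. The noise can have any size, provided that it is nonzero at each agent.
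3. Under a smaller stepsize bound, we show that a trajectory that comes close to a sparse signal has asymptotic error at most proportional to the noise, if the noise is small (Theorem 3).
4. We give an instance of GHT whose averages diverge almost surely (Theorem 4).

Section II describes the algorithms. Section III introduces the general model and discusses earlier work. Section IV contains the positive results, Section V the counterexample, and Section VI some concluding remarks. The proof of Theorem 1 occupies the Appendix.

We end this introduction with some notation. The $i$-th component of $x$ is $x^i$, and $P_S$ is the projection on the coordinates in $S$. The map $\sigma_k$ keeps the $k$ components of largest magnitude, with ties resolved in favor of smaller indices. The symbol $|\cdot|$ denotes modulus, cardinality, length of a word, or Lebesgue measure. We write $a[u,t)$ for the word $(a_u,\dots,a_{t-1})$. The letters $C,c$ denote positive constants that may change from line to line.

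## II. Sparse gossip with noisy measurements

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, let $1\le k<n$, and fix $\tau>0$. Agent $v$ has a loss $f_v:\mathbb R^n\to\mathbb R$ and an estimate $x_v$. For $X=(x_1,\dots,x_N)$, put

$$z_{vw}(X)=\tfrac12(x_v+x_w)-\tau\nabla f_v(x_v).$$

An *activation* $a$ is a set of links $(v,w)$ with distinct receivers $v$. Self-loops are allowed. To each activation we attach a set $\mathcal W(a)$ of agents that record their estimates, which includes the receivers.

**Algorithm 1** Hard thresholding with time averaging

1. Choose $X(0)$. For $t=0,1,\dots$, repeat steps 2–4.
2. Draw an activation $a_t$.
3. Set $x_v(t+1)=\sigma_k(z_{vw}(X(t)))$ for $(v,w)\in a_t$. The other agents keep their estimates.
4. Let $\widetilde x_v(t+1)$ be the mean of $x_v(u+1)$ over the times $u\le t$ with $v\in\mathcal W(a_u)$, once there is such a time.

In GHT an activation is a single link. In BHT it consists of all links with a given sender. Step 4 includes the smoothing procedure of [1, Algorithm 5].

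**Assumption 1.** The activations are i.i.d. in a finite set $\mathcal A$, and each has positive probability. Their links form a strongly connected graph on $\mathcal V$.

In both examples below, $A_v\in\mathbb R^{m\times n}$, and $A$ is the $Nm\times n$ matrix obtained by stacking the $A_v$.

**Example 1: Distributed compressed sensing.** Here $f_v(x)=\frac12\|y_v-A_vx\|_2^2$ with $y_v=A_vx^\star+\xi_v$.

**Example 2: Regularized nonlinear losses.** Here

$$f_v(x)=\sum_{h=1}^m\psi_{vh}\big((A_vx)^h\big)+\frac\lambda2\|x\|_2^2,$$

where $\lambda>0$ and the $\psi_{vh}$ are real analytic with $0\le\psi_{vh}''\le1$. Logistic regression corresponds to $\psi_{vh}(t)=\log(1+e^{-y_v^ht})$ with $y_v^h=\pm1$.

## III. Random piecewise analytic contractions

### A. The model

Equip $\mathbb R^d$ with a norm $\|\cdot\|$, and let $\Theta\subset\mathbb R^p$ be open and connected. We are given *switching functions* $g_1,\dots,g_J:\mathbb R^d\times\Theta\to\mathbb R$. For each letter $a$ of a finite set $\mathcal A$ and each *mode* $s\in\mathcal S=\{-1,0,1\}^J$, we are given a *branch* $F_{a,s}:\mathbb R^d\times\Theta\to\mathbb R^d$. All these maps are real analytic, and Lipschitz in $x$ uniformly for $\theta$ in compact sets.

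For i.i.d. letters $a_t$, a *trajectory* is defined by

$$s_t=\big(\operatorname{sign}g_j(X_t,\theta)\big)_{j\le J},\qquad X_{t+1}=F_{a_t,s_t}(X_t,\theta).\tag{1}$$

An *itinerary* is any sequence of modes, whether or not a trajectory follows it. For a word $\omega$ and an itinerary $\mathbf s$ of the same length, let $F_{\omega,\mathbf s}$ be the corresponding composition of branches. The *gap functions* are

$$G_{\omega,\mathbf s,j}(\theta)=g_j\big(F_{\omega,\mathbf s}(0,\theta),\theta\big).$$

Given a compact $K\subset\Theta$, let $\Lambda(\omega)$ be the supremum of the Lipschitz constants of $F_{\omega,\mathbf s}(\cdot,\theta)$ over all $\mathbf s$ and all $\theta\in K$.

**Assumption 2.**

a) *Contraction on average.* For every compact $K\subset\Theta$ there is $T$ with $\mathbb E\log\Lambda(a[0,T))<0$.

b) *Growth.* Every compact $K\subset\Theta$ has a complex neighborhood $\mathcal K$ to which all gap functions extend holomorphically. Moreover, $B(\omega)=\max_{\mathbf s,j}\sup_{\mathcal K}|G_{\omega,\mathbf s,j}|$ satisfies $\sup_t\mathbb E B(a[0,t))^\gamma<\infty$ for some $\gamma>0$.

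c) *Nondegeneracy.* There are a compact $K_0\subset\Theta$ and $c_0>0$ such that $\max_{K_0}|G_{\omega,\mathbf s,j}|\ge c_0$ for all sufficiently long $\omega$ and all $\mathbf s,j$.

Condition a) gives $\mathbb E\Lambda(a[0,T))^\gamma<1$ for small $\gamma\in(0,1]$. Since $\Lambda$ is submultiplicative,

$$\mathbb E\Lambda(a[0,t))^\gamma\le Ce^{-ct}.\tag{2}$$

Let $C_0$ bound all $\|F_{a,s}(0,\theta)\|$ on $K$. Put $\rho(\omega)=C_0\sum\Lambda(\omega')$, where the sum runs over the suffixes $\omega'$ of $\omega$, including the empty one. Telescoping and (2) give

$$\|F_{\omega,\mathbf s}(x,\theta)\|\le\Lambda(\omega)\|x\|+\rho(\omega),\qquad\sup_t\mathbb E\rho(a[0,t))^\gamma<\infty.\tag{3}$$

**Lemma 1.** *Assumption 2.b) holds in each of the following cases.*

*(i) Assumption 2.a) holds, and the branches and switching functions are affine in $x$.*

*(ii) The space is a product of one or more normed blocks, with the maximum norm. Each block of each branch either copies that block of the state, or is a strict contraction of the whole state, locally uniformly in $\theta$.*

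*Proof.* Extend norms to complex vectors by $\|x+\mathrm iy\|=\sup_t\|x\cos t+y\sin t\|$. This preserves the norms of real linear maps.

(i) Choose $\eta>0$ with $\mathbb E(\Lambda(a[0,T))+\eta)^\gamma<1$. On a small complex neighborhood of $K$, the linear parts along words $\omega$ of length $T$ have norm at most $\Lambda(\omega)+\eta$. The derivation of (2) and (3) then applies on that neighborhood and gives the bound on $B$.

(ii) A large real ball is invariant under all branches for $\theta\in K$. Let $q<1$ bound the contraction constants. Perturb a point of the ball and a parameter in $K$ by complex vectors of norms at most $\eta$ and $\eta'$. A contracting block of the image moves by at most $q\eta+O(\eta^2+\eta')$, which is at most $\eta$ for suitable small $\eta,\eta'$. A copied block also moves by at most $\eta$. By induction, the gap functions are holomorphic and uniformly bounded on the $\eta'$-neighborhood of $K$. □

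### B. Relation to prior literature

For GHT and BHT, the analysis in [1] characterizes the fixed points. The schemes in [3] reproduce centralized hard thresholding by collecting dense gradients. Error bounds for schemes that exchange estimates are given in [4], [5] under restricted isometry or restricted convexity conditions. Such bounds confine the oscillations, but do not show that they average out.

Ergodicity of randomized network dynamics with affine updates is proved in [6]. The classical theory of iterated random functions [7], [8] treats Lipschitz maps that contract on average. Neither covers a support that keeps switching.

Deterministic piecewise contractions are known to be asymptotically periodic in several typical situations:

- for almost all parameters in planar families of similarities [9];
- for almost all translations of piecewise $\lambda$-affine interval maps [10];
- in a topologically generic sense, for piecewise injective maps [11].

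The closest work is that of Gaivão and Pires [12]. They give criteria for almost every member of a family of locally bi-Lipschitz piecewise contractions to be asymptotically periodic, and apply them to affine maps on generic polyhedral partitions. From [10], [12] we take the idea of comparing the number of itineraries with the measure of the parameters that bring an orbit near a discontinuity.

That measure is usually bounded by transversality, meaning that some parameter moves the orbits across the discontinuities at a definite speed. We have no such estimate for the sensing matrix, which changes the linear parts, the offsets, and the discontinuities together. In addition, our branches are noninjective, and they contract only along favorable activation sequences.

We replace transversality by Cartan's estimate for analytic functions; analyticity has been used in related ways in [13], [14]. Since the resulting exponent is random and has no uniform lower bound, we need an induction on scales, modeled on multiscale analysis [15]. The last step adapts the regeneration times of [16].

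## IV. Theoretical results

### A. Ergodicity without transversality

An *observable* is a function $\varphi(a,s,x)$ that is Lipschitz in $x$. We also require it to be bounded, unless all branches are nonexpansive. The *switching set* is $\{x:g_j(x,\theta)=0\text{ for some }j\}$.

**Theorem 1.** *Under Assumption 2, for Lebesgue almost every $\theta\in\Theta$ there are an integer $M$ and finitely many probability measures $\mu_1,\dots,\mu_q$ on $\mathcal A\times\mathcal S\times\mathbb R^d$ with the following properties.*

*1) Almost surely, $\mathbb R^d$ splits into at most $M$ classes. Trajectories that start in the same class eventually have the same modes and approach each other exponentially fast.*

*2) Each initial state has a random index $\iota\in\{1,\dots,q\}$ such that, for every observable, almost surely and simultaneously for all initial states,*

$$\frac1t\sum_{u<t}\varphi(a_u,s_u,X_u)\longrightarrow\mu_\iota(\varphi).$$

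*3) For a fixed initial state, conditionally on $\iota$, the sum $t^{-1/2}\sum_{u<t}[\varphi(a_u,s_u,X_u)-\mu_\iota(\varphi)]$ converges in law to a centered, possibly degenerate, Gaussian.*

*4) The $x$-marginals of the $\mu_i$ are stationary for (1) and give no mass to the switching set. Every ergodic stationary law is among them.*

*If $|\mathcal A|=1$, every trajectory converges to one of finitely many periodic orbits.*

The proof is in the Appendix. The next consequence shows that one scalar parameter can suffice, even when the partition does not move.

**Corollary 1.** *Let $\Phi_a$, $a\in\mathcal A$, be fixed maps of the form (1), with nonexpansive branches and with $g_j(0)\ne0$ for all $j$. For almost every $\theta\in(0,1)$, the conclusions of Theorem 1 hold for $X_{t+1}=\theta\,\Phi_{a_t}(X_t)$.*

*Proof.* Take $\Theta=(-1,1)$. Assumption 2.a) is immediate, and 2.b) follows from Lemma 1(ii). Since $G_{\omega,\mathbf s,j}(0)=g_j(0)$, condition 2.c) holds with $K_0=\{0\}$. □

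### B. Convergence of the averages of GHT and BHT

**Theorem 2.** *Let Assumption 1 hold, and consider one of the following settings.*

*(i) Example 1, with $Nm>k$, any fixed $x^\star\in\mathbb R^n$, any fixed noise with $\xi_v\neq0$ for all $v$, and matrices satisfying $\tau\|A_v\|_2^2<1$ for all $v$.*

*(ii) Example 2, where each $v$ has an index $h$ with $\psi_{vh}'(0)\ne0$, and matrices satisfying $\tau(\|A_v\|_2^2+\lambda)<1/2$ for all $v$.*

*For Lebesgue almost every such $A$, the conclusions of Theorem 1 hold for Algorithm 1. In particular, there are finitely many points $\overline X_1,\dots,\overline X_q$ such that, almost surely and for every $X(0)$, the averages $\widetilde X(t)=(\widetilde x_v(t))_{v\in\mathcal V}$ converge to some $\overline X_\iota$. For fixed $X(0)$ and conditionally on $\iota$, the vector $\sqrt t\,(\widetilde X(t)-\overline X_\iota)$ converges in law to a centered Gaussian vector.*

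*Proof.* Use the norm $\|X\|=\max_v\|x_v\|_2$ and the parameter $\theta=A$. Take as switching functions $z_{vw}^i\pm z_{vw}^j$, for all links and all $i\ne j$. Their signs determine the set $S$ retained by $\sigma_k$, and the branches are the maps $x_v\leftarrow P_Sz_{vw}(X)$. To inconsistent sign vectors we assign arbitrary sets of size $k$.

*Setting (i): the domain.* Let $\Theta$ consist of the admissible matrices in which any $k$ columns are independent. It is obtained from a convex open set by removing an algebraic set of codimension $Nm-k+1\ge2$. Hence it is open and connected, and it contains almost every admissible matrix.

*Contraction.* The linear part of an update is

$$e_v\leftarrow\tfrac12P_S(M_ve_v+e_w),\qquad M_v=I-2\tau A_v^TA_v.$$

The symmetric matrix $M_v$ has spectrum in $(-1,1]$, so all branches are nonexpansive. Suppose that $\|e_v\|_2,\|e_w\|_2\le1$ and that the output $e$ has norm one. Strict convexity of the Euclidean norm then forces

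$$e_v=e_w=e,\qquad A_ve=0,\qquad\operatorname{supp}(e)\subset S.\tag{4}$$

Let $\omega$ consist of $N$ repetitions of a list of all activations. Suppose that, along $\omega$ and some itinerary, an input of norm one produces a unit vector $e$ at some agent. Follow the word backwards. By (4), the set of agents holding $e$ never shrinks. By strong connectivity, it grows in each repetition until it equals $\mathcal V$. The earliest repetition then gives $Ae=0$ with $e$ $k$-sparse, which is impossible on $\Theta$.

By compactness, $\Lambda(\omega)<1$ on every compact subset of $\Theta$. This proves Assumption 2.a), and Lemma 1(i) gives 2.b).

*Nondegeneracy.* Fix $v$ and $i$, and choose $h$ with $\xi_v^h\ne0$. Choose $\alpha>0$ with $\tau\alpha^2\le1/2$ and $\alpha|x^{\star i}|\le|\xi_v^h|/2$. Define $A^\pm\in\Theta$ as follows. Row $h$ of $A_v$ has the single nonzero entry $\pm\alpha$, in column $i$, and the rest of column $i$ is zero. The remaining $(Nm-1)\times(n-1)$ block is a fixed small matrix in which any $k$ columns are independent.

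Along any itinerary, coordinate $i$ evolves separately from the others, and the others do not depend on the sign. For $u\ne v$ we have $z^i_{uw}=(x_u^i+x_w^i)/2$, while

$$z_{vw}^i=(\tfrac12-\tau\alpha^2)x_v^i+\tfrac12x_w^i+b^\pm,\qquad b^\pm=\tau(\alpha^2x^{\star i}\pm\alpha\xi_v^h).$$

The numbers $b^\pm$ have opposite signs and modulus at least $c_1=\tau\alpha|\xi_v^h|/2$. All the coefficients are nonnegative. Hence, starting from $X=0$, the value $z^i_{vw}$ has the sign of $b^\pm$ and modulus at least $c_1$.

Since $z^j_{vw}$ is the same at $A^+$ and $A^-$, each of $z^i_{vw}+z^j_{vw}$ and $z^i_{vw}-z^j_{vw}$ has modulus at least $c_1$ at one of the two matrices. As $v$ and $i$ vary, these matrices form a finite set $K_0$ for Assumption 2.c).

*Setting (ii).* The admissible matrices form a convex open set $\Theta$. Each $z_{vw}$ is $(1-\tau\lambda)$-Lipschitz. Thus all branches are nonexpansive, and a word in which every agent receives is a strict contraction. Together with Lemma 1(ii), this gives 2.a) and 2.b).

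For 2.c), let the only nonzero entry of $A$ be the entry $(h,i)$ of $A_v$, equal to a small $\alpha$ with $\alpha\psi_{vh}'(0)<0$. Starting from zero, the coordinates other than $i$ stay zero and coordinate $i$ stays nonnegative. Moreover,

$$z^i_{vw}\ge\big(\tfrac12-\tau(\alpha^2+\lambda)\big)x^i_v+\tfrac12x_w^i-\tau\alpha\psi_{vh}'(0)\ge\tau|\alpha\psi_{vh}'(0)|.$$

*The averages.* Theorem 1 now applies. The components of $\mathbf 1\{v\in\mathcal W(a)\}(F_{a,s}(X))_v$ are observables, and the frequency of the event $v\in\mathcal W(a_t)$ has a positive limit. Taking ratios proves convergence to some $\overline x_{\iota,v}$. For the Gaussian limit, apply part 3) to linear combinations of the components of $\mathbf 1\{v\in\mathcal W(a)\}\big((F_{a,s}(X))_v-\overline x_{\iota,v}\big)$. □

The same proof works with $\theta=(A,\xi)$, which covers Gaussian matrices and Gaussian noise on the event that the stepsize bound holds. Quantized measurements with values in a countable set not containing zero are also covered: take $x^\star=0$ and $\xi=y$, and discard a countable union of null sets. For the same reason, logistic labels may depend on $A$ arbitrarily.

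### C. Accuracy of the limit

The next result allows $k$ to exceed the sparsity of the signal, so the supports may keep changing.

**Theorem 3.** *In Example 1, let Assumption 1 hold, let any $k$ columns of $A$ be independent, and let $\tau\|A_v\|_2^2\le1/2$ for all $v$. Let $x^\star\ne0$ be $k$-sparse, with smallest nonzero magnitude $x_{\min}$. There is $\Gamma$, depending only on the matrices $A_v$, with the following property. Almost surely, if*

$$\max_v\|x_v(t_0)-x^\star\|_2+\Gamma\|\xi\|_2<x_{\min}/2$$

*at some time $t_0$, then $\limsup_t\max_v\|x_v(t)-x^\star\|_2\le\Gamma\|\xi\|_2$. The same bound holds for the averages.*

*Proof.* Put $e_v=x_v-x^\star$ and $T_ve=e-2\tau A_v^T(A_ve-\xi_v)$. As long as the retained sets contain $\operatorname{supp}(x^\star)$,

$$z_{vw}-x^\star=\tfrac12(T_ve_v+e_w),\qquad e_v\leftarrow P_S(z_{vw}-x^\star).\tag{5}$$

Diagonalizing $A_v^TA_v$ shows that $T_v$ is a composition of maps, each a convex combination of the identity and the orthogonal projection on an affine hyperplane. These hyperplanes depend only on $A_v$ and $\xi_v$. Also, $P_S$ is a composition of projections on coordinate hyperplanes.

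By [17], every sequence of successive orthogonal projections on finitely many hyperplanes of $\mathbb R^n$ is bounded. The set of all points reachable from $0$ by such projections is therefore bounded too. Otherwise, since projections are nonexpansive, concatenation would produce an unbounded sequence. The convex hull of this set is invariant under every $T_v$ and $P_S$.

Consequently, the solutions of (5) that start from zero are uniformly bounded, both before and after projection. They are linear in $\xi$, so by considering a basis we can take the bound to be $\Gamma\|\xi\|_2$.

A general solution differs from one of these by a solution of the homogeneous recursion. By the proof of Theorem 2, the latter has nonincreasing norm and tends to zero almost surely. Inductively, $\|z_{vw}-x^\star\|_2<x_{\min}/2$ at all updates after $t_0$. Hence $\operatorname{supp}(x^\star)$ is always retained, and (5) remains valid. □

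## V. Example (continued): divergent averages

**Theorem 4.** *There is an instance of GHT in setting (i) of Theorem 2, with $N=2$, $n=m=11$, $k=6$, invertible matrices $A_v$, and a $k$-sparse initial condition, for which $\widetilde x_2(t)$ almost surely does not converge.*

*Proof.* We arrange that a choice of support compares two vanishing quantities whose logarithmic ratio is a centered random walk.

*The instance.* Let $\tau=1$ and $\epsilon=10^{-3}$, and let the four links be equally likely. We specify $H_v=A_v^TA_v$ and $b_v=A_v^Ty_v$, and take $A_v=H_v^{1/2}$, $x^\star=0$, $\xi_v=y_v$.

Split the coordinates into blocks $\mathsf M,\mathsf O,\mathsf D,\mathsf E$ of sizes $3,3,3,2$. Let $b_1$ and $b_2$ be constant on the blocks, with values $(10,1,0,0)$ and $(-5,6,100,8)$. Let $H_2=I/2$, and let $H_1=(1-\epsilon)I$ on $\mathsf D\cup\mathsf E$.

Put $u_0=(1,1,1)$, $u_1=(-1,-1,2)$, $u_2=(1,-1,0)$. Write a vector on $\mathsf M\cup\mathsf O$ as $\sum_i(\alpha_iu_i,\beta_iu_i)$. Let $H_1$ act as $I/2$ on $(\alpha_0,\beta_0)$, and as

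$$\begin{pmatrix}h_i&-\epsilon\\-\epsilon&h_i\end{pmatrix}$$

on $(\alpha_i,\beta_i)$ for $i=1,2$. Here $h_2=3/4$, and $h_1\in[1/4,9/20]$ is chosen below. All eigenvalues of $H_1$ and $H_2$ lie in $(0,1)$.

*An invariant set.* Consider the following conditions.

- For $x_1$: $\alpha_0\in[10,20]$, $\beta_0\in[0,2]$, and the part with $i=1,2$ has norm at most $0.1$. The vector equals a constant $d_1\in[0,100]$ on $\mathsf D$ and vanishes on $\mathsf E$.
- For $x_2$: the vector vanishes on $\mathsf M$ and has at most one nonzero entry on $\mathsf O$, lying in $[0,12]$. It equals a constant $d_2\in[100,200]$ on $\mathsf D$, with $d_2\ge3d_1/2$, and a constant in $[8,16]$ on $\mathsf E$.

Under these conditions, the magnitudes before thresholding are as follows.

| Link | $\mathsf M$ | $\mathsf O$ | $\mathsf D$ | $\mathsf E$ | Retained |
|---|---|---|---|---|---|
| $(1,1)$ | $\ge14.9$ | $\ge0.9$ | $\le0.1$ | $0$ | $\mathsf M,\mathsf O$ |
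| $(1,2)$ | $\ge9.9$ | $\le7.1$ | in $[d_2/6,d_2/2]$ | $\le8$ | $\mathsf M,\mathsf D$ |
| $(2,1)$ | $\le5.05$ | in $[5.95,7.05]$ | $100+d_1/2$ | $8$ | $\mathsf D,\mathsf E$, largest of $\mathsf O$ |
| $(2,2)$ | $5$ | $6$, $6$, one in $[6,12]$ | $100+d_2/2$ | in $[12,16]$ | $\mathsf D,\mathsf E$, largest of $\mathsf O$ |

Each update preserves the conditions. Start from $\alpha_0=10$, $\alpha_1=\alpha_2=0.01$, all $\beta_i=0$, $d_1=0$, and $x_2$ with block values $(0,0,100,8)$.

*The random walk.* Call a *cycle* the interval between consecutive activations of $(1,2)$. The numbers $j$ of activations of $(1,1)$ in the cycles are i.i.d. geometric variables with mean one. Put $p_\pm=1-h_i\pm\epsilon$. For $i=1,2$, a cycle starts with $\beta_i=0$, and $j$ activations of $(1,1)$ map $(\alpha_i,0)$ to

$$\tfrac12\alpha_i\,\big(p_+^j+p_-^j,\ p_+^j-p_-^j\big).\tag{6}$$

A whole cycle therefore multiplies $\alpha_i$ by

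$$q(h_i,j)=\tfrac12\big[(p_+-\tfrac12)p_+^j+(p_--\tfrac12)p_-^j\big].$$

The quantity $\exp\mathbb E\log|q(h,j)|$ lies in $(0.06,0.07)$ at $h=3/4$. It is continuous on $[1/4,9/20]$, exceeds $0.18$ at $h=1/4$, and is below $0.03$ at $h=9/20$. Choose $h_1$ so that it takes the same value at $h_1$ and $h_2$.

Then $\alpha_1$ stays positive. The value $W_u$ of $\log(\alpha_1/|\alpha_2|)$ after $u$ cycles is a centered random walk with finite positive variance.

Fix $\delta\in(0,1)$. By Donsker's theorem and the Hewitt–Savage law, almost surely there are infinitely many $r$ such that $W_u>\sqrt r$ for all $u\in[\delta r,r]$. The same holds with $W_u<-\sqrt r$. The first $r$ cycles have lengths $O(\log r)$. By (6), whenever agent 1 holds $\mathsf O$ during such a stretch with $r$ large, we have $3\beta_1>|\beta_2|$ in the first case and $3\beta_1<|\beta_2|$ in the second.

On activation of $(2,1)$, agent 2 retains the third coordinate of $\mathsf O$ exactly when agent 1 holds $\mathsf O$ and $3\beta_1>|\beta_2|$. In a stretch of the first kind, this coordinate is thus at least $6$ after each occurrence of the pattern $(1,1),(2,1)$, which has frequency $1/16$. In a stretch of the second kind, it vanishes from the first activation of $(2,1)$ on.

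The coordinate always lies in $[0,12]$. Letting $\delta\to0$, we find that its average has limit superior at least $3/8$ and limit inferior $0$. □

## VI. Concluding remarks

Under the hypotheses of Theorem 2, time averaging makes GHT and BHT converge for almost every sensing matrix, and Theorem 4 shows that "almost every" cannot be replaced by "every". The argument gives no explicit bound on the number of limits. Theorem 3 locates the limit only for trajectories that approach the signal. It remains open whether the regularization in Example 2 can be removed.

## Appendix

We prove Theorem 1. Parts A–C show that, for almost every parameter, trajectories are very unlikely to pass very close to a discontinuity. Part D uses this to find a finite Markov chain that governs the modes. Part E derives the limit theorems.

Fix a closed cube $U\subset\Theta$. It suffices to treat almost every $\theta\in U$. Fix also a compact connected $K\subset\Theta$ containing $U$ and $K_0$. By (2) and Assumption 2.b), there is $\kappa\in(0,\log2)$ such that, for $L\ge0$,

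$$\mathbb P\big(\Lambda(a[0,t))>e^{L-3\kappa t}\big)\le Ce^{-c(L+t)},\qquad\mathbb P\big(B(a[0,t))>e^L\big)\le Ce^{-cL}.\tag{7}$$

For a cube $Q\subset U$ and a word $\omega$ of length $r$, let $I(\omega,Q)$ be the set of itineraries followed along $\omega$ by trajectories with $\theta\in Q$ and $\|X_0\|\le e^{\sqrt r}$.

### A. Small values of the gap functions

**Lemma 2.** *Let $G$ be holomorphic on $\mathcal K$, with $|G|\le e^L$, $L\ge1$, and $\max_{K_0}|G|\ge c_0$. Then, for every $\varepsilon>0$,*

$$|\{\theta\in U:|G(\theta)|\le\varepsilon\}|\le C\varepsilon^{c/L}.$$

*Proof.* We use Cartan's minimum modulus theorem [18, Lecture 11]. If $h$ is holomorphic on $\{|z|\le2e\varrho\}$, with $|h(0)|=1$ and $|h|\le e^{H}$, then for small $\eta>0$ we have $\log|h|\ge-H\log(15e^3/\eta)$ on $\{|z|\le\varrho\}$, outside discs whose radii sum to at most $\eta\varrho$.

Choose $\varrho$ so that $\mathcal K$ contains the closed complex balls of radius $7\varrho$ centered in $K$. Let $\theta_0$ be a real point within $\varrho/4$ of $K$, with $|G(\theta_0)|\ge e^{-L'}$ and $L'\ge0$. Apply the theorem on each line through $\theta_0$ with real direction, and integrate in polar coordinates. This gives

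$$|\{\theta\in\mathbb R^p:\|\theta-\theta_0\|_2\le\varrho,\ |G(\theta)|\le\varepsilon\}|\le C\varepsilon^{1/(L+L')}.\tag{8}$$

Cover $K$ by finitely many open balls of radius $\varrho/4$ centered in $K$. If one of them contains $\theta_0$, every ball that meets it lies within $\varrho$ of $\theta_0$. By (8), each such ball contains a point where $|G|\ge e^{-C(L+L')}$. Starting from $K_0$ and using connectedness, we find in every ball a point where $|G|\ge e^{-CL}$. It remains to apply (8) at these points. □

### B. Itineraries near a typical parameter

**Lemma 3.** *For almost every $\theta\in U$ and every $\delta>0$, each sufficiently small cube $Q\subset U$ containing $\theta$ satisfies*

$$\limsup_{r\to\infty}\frac1r\,\mathbb E\log|I(a[0,r),Q)|\le\delta.$$

*Proof.* Consider the analytic functions $(x,\theta)\mapsto g_j(F_{\omega,\mathbf s}(x,\theta),\theta)$. For each finite family of them and each integer $R$, project their common zero set in $[-R,R]^d\times U$ to $U$. This gives countably many compact sets. Discard from $U$ those that have measure zero, and fix a remaining $\theta$.

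Given a sequence of letters $a$, an itinerary $\mathbf s$, and a point $x$, call $t$ a *contact* if $F_{a[0,t),\mathbf s[0,t)}(x,\theta)$ lies in the switching set.

*1) For almost every $a$, every pair $(\mathbf s,x)$ has finitely many contacts.* By (7), almost surely $\Lambda(a[0,t))\le e^{-3\kappa t}$ and $B(a[0,t))\le e^{\sqrt t}$ for all large $t$. Fix such an $a$, and suppose that $(\mathbf s,x)$ has infinitely many contacts. Each contact provides a function that vanishes at $(x,\theta)$. Take $R$ with $x\in[-R,R]^d$.

The ring of germs of real analytic functions along a compact box is Noetherian [19]. Hence the common zero set of these functions in $[-R,R]^d\times U$ is that of a finite subfamily. Its projection $Z$ contains $\theta$, so $|Z|>0$.

At each large contact $t$, the corresponding gap function has modulus at most $CRe^{-3\kappa t}$ on $Z$. Lemma 2 gives $|Z|\le C(CRe^{-3\kappa t})^{c/\sqrt t}$. This tends to zero, a contradiction.

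*2) Contacts are uniformly rare.* Fix $R$. For $|\omega|=T$, let $h_T(\omega)$ be the largest number of contacts in $[0,T)$, over all itineraries and all $\|x\|\le R$. We claim that $\mathbb Eh_T/T\to0$.

Let $\Psi$ be the continuous map of $\mathcal A^{\mathbb N}\times\mathcal S^{\mathbb N}\times\mathbb R^d$ that shifts both sequences and replaces $x$ by $F_{a_0,s_0}(x,\theta)$. For each word of length $T$, choose a maximizing pair $(\mathbf s,x)$. Let $\nu_T$ be the law of $\Psi^u(a,\mathbf s,x)$, where $a$ is the random sequence of letters, $(\mathbf s,x)$ is the pair chosen for $a[0,T)$, and $u$ is independent and uniform in $[0,T)$.

By (3), the laws $\nu_T$ are tight. Their limit points are $\Psi$-invariant, and have the i.i.d. law as first marginal. If the claim fails, some limit point gives positive mass to the closed set where $x$ lies in the switching set. Poincaré recurrence then contradicts step 1).

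*3) Counting.* By (3), choose $R$ with $\mathbb P(\rho(a[0,u))>R-1)\le\delta$ for all $u$. Then choose $T$ with $\mathbb Eh_T\le\delta T$.

Fix a word $\omega$ of length $T$ and a point $x$ with $\|x\|\le R$. Near $(x,\theta)$, each of the finitely many functions of order less than $T$ that is nonzero at $(x,\theta)$ keeps its sign. The itineraries realized from this neighborhood therefore form a tree that branches only at contacts of $x$. Such a tree has at most $|\mathcal S|^{h_T(\omega)}$ leaves.

By compactness, there is $\eta>0$ such that the same bound holds for any set of initial states of diameter at most $\eta$ in the ball of radius $R$, with parameters within $\eta$ of $\theta$. Choose $\ell$ with $\mathbb P(R\Lambda(a[0,\ell))>\eta/4)\le\delta$. Take $Q$ within $\eta$ of $\theta$, and so small that

$$\|F_{\omega,\mathbf s}(0,\theta')-F_{\omega,\mathbf s}(0,\theta)\|\le\eta/4\qquad\text{for }\theta'\in Q,\ |\omega|=\ell.$$

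Split $[0,r)$ into blocks of length $T$, and consider a block starting at $u\ge\ell+\sqrt r/\kappa$. With probability at least $1-3\delta-o(1)$, all the trajectories that define $I(a[0,r),Q)$ have norm at most $R$ at times $u-\ell$ and $u$, and $R\Lambda(a[u-\ell,u))\le\eta/4$.

In that event, trajectories with a common itinerary before $u$ are within $\eta$ of each other at time $u$. They have at most $|\mathcal S|^{h_T(a[u,u+T))}$ continuations through the block. For all other blocks, use the bound $|\mathcal S|^T$. Thus

$$\mathbb E\log|I(a[0,r),Q)|\le(4\delta+o(1))\,r\log|\mathcal S|.$$

Since $\delta$ is arbitrary, the lemma follows. □

### C. Induction on scales

Let $\mathcal Q_\ell$ be the family of $2^{p\ell}$ dyadic subcubes of $U$ of generation $\ell$.

**Definition 1.** Let $Q\in\mathcal Q_\ell$. A word $\omega$ of length $\ell$ is *$Q$-resonant* if $\min_Q|G_{\omega,\mathbf s,j}|\le e^{-\kappa\ell}$ for some $\mathbf s\in I(\omega,Q)$ and some $j$. We write $\pi(Q)$ for the probability that $a[0,\ell)$ is $Q$-resonant.

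We show that few itineraries imply rare resonances, and that rare resonances imply few itineraries at a larger scale.

**Lemma 4.** *Let $Q\in\mathcal Q_\ell$ with $\ell\ge1$, let $\delta$ be sufficiently small, and let $r\ge\ell/\delta$. The average of $\pi(Q')$ over the cubes $Q'\in\mathcal Q_r$ contained in $Q$ is at most*

$$\mathbb P\big(|I(a[0,r),Q)|>e^{\delta r}\big)+Ce^{-c/\delta}+Ce^{-\delta r}.$$

*The constants do not depend on $Q,\ell,r,\delta$.*

*Proof.* Put $L=c_2/\delta$, with $c_2$ chosen below. By (7), the words with $B(\omega)>e^L$ have probability at most $Ce^{-c/\delta}$. Consider a word of length $r$ with $B(\omega)\le e^L$ and $|I(\omega,Q)|\le e^{\delta r}$.

By Cauchy's estimates, its gap functions are $Ce^L$-Lipschitz on $U$. If $\omega$ is $Q'$-resonant, then some gap function with $\mathbf s\in I(\omega,Q)$ has modulus at most $Ce^{L-\kappa r}$ on all of $Q'$. By Lemma 2, such cubes have total measure at most $C\exp(\delta r-c\kappa r/L)$.

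We have $|Q|\ge|U|e^{-p\delta r}$. For $c_2$ small enough, these cubes therefore occupy a fraction at most $Ce^{-\delta r}$ of $Q$. Averaging over $\omega$ completes the proof. □

Call a word *$\ell$-regular* if each subword $\omega'$ of consecutive letters satisfies $\Lambda(\omega')\le\exp(\sqrt\ell/2-3\kappa|\omega'|)$. By (7),

$$\mathbb P\big(a[0,r)\text{ is not }\ell\text{-regular}\big)\le Cre^{-c\sqrt\ell}.\tag{9}$$

**Lemma 5.** *Let $\ell$ be large and $Q\in\mathcal Q_\ell$. Suppose that $a[0,r)$ is $\ell$-regular, that $\ell+\sqrt r/\kappa\le u\le r$, and that $a[u-\ell,u)$ is not $Q$-resonant. Among the trajectories with $\theta\in Q$ and $\|X_0\|\le e^{\sqrt r}$, the mode $s_u$ is determined by the previous $\ell$ modes. Moreover, $|g_j(X_u,\theta)|\ge e^{-\kappa\ell}/2$ for all $j$.*

*Proof.* Regularity and (3) give $\|X_{u-\ell}\|\le Ce^{\sqrt\ell/2}\le e^{\sqrt\ell}$. So the itinerary $\mathbf s$ followed along $\omega=a[u-\ell,u)$ belongs to $I(\omega,Q)$, and

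$$|g_j(X_u,\theta)-G_{\omega,\mathbf s,j}(\theta)|\le Ce^{3\sqrt\ell/2-3\kappa\ell}\le e^{-\kappa\ell}/2.$$

The gap function has modulus greater than $e^{-\kappa\ell}$ on $Q$, hence constant sign there. This sign is that of $g_j(X_u,\theta)$. □

**Lemma 6.** *There is $\beta>0$ such that the following holds for all large integers $D$. Let $\ell\ge D^2$, $Q\in\mathcal Q_\ell$, and $\pi(Q)\le1/D$. Then all but a fraction $e^{-\beta D}$ of the cubes $Q'\in\mathcal Q_{\ell D^2}$ contained in $Q$ satisfy $\pi(Q')\le e^{-\beta D}$.*

*Proof.* Put $r=\ell D^2$. Let $Z$ count the times $u\in[\ell,r)$ for which $a[u-\ell,u)$ is $Q$-resonant. Each residue class modulo $\ell$ contributes at most $D^2$ independent indicators, each of mean at most $1/D$. Convexity gives $\mathbb Ee^{Z/\ell}\le e^{(e-1)D}$, so

$$\mathbb P(Z>2r/D)\le e^{-(3-e)D}.$$

By (9), the word $a[0,r)$ fails to be $\ell$-regular with probability at most $C\ell^2e^{-c\sqrt\ell}\le Ce^{-cD}$.

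Outside these two events, Lemma 5 shows that the itineraries can branch at no more than $\ell+\sqrt r/\kappa+1+2r/D\le Cr/D$ times. Hence $|I(a[0,r),Q)|\le e^{C_1r/D}$ for a constant $C_1$. Lemma 4 with $\delta=C_1/D$ bounds the average of $\pi(Q')$ by $Ce^{-cD}\le e^{-2\beta D}$. We conclude by Markov's inequality. □

**Proposition 1.** *For almost every $\theta\in U$ there are $C,c>0$ and numbers $\varepsilon_t>0$ such that, for all large $t$, the following holds with probability at least $1-C\exp(-ct^{1/8})$. Among the trajectories with parameter $\theta$ and $\|X_0\|\le e^{\sqrt t}$, the mode $s_t$ is determined by the previous modes, and $\min_j|g_j(X_t,\theta)|\ge\varepsilon_t$.*

*Proof.* Given integers $D_0\ge2$ and $\ell_0\ge D_0^2$, put $D_{i+1}=D_i^2$ and $\ell_{i+1}=\ell_iD_i^2$. Then $\ell_i\ge D_i^2$ for all $i$. Call $\theta$ *tame* if, for some such pair and every $i\ge0$, it lies in a cube $Q\in\mathcal Q_{\ell_{i+1}}$ with $\pi(Q)\le e^{-\beta D_i}$. The tame parameters form a Borel set.

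Let $\theta_0$ satisfy Lemma 3, and let $D_0$ be large. Choose $\delta$ so that the term $Ce^{-c/\delta}$ in Lemma 4 is at most $1/(3D_0^2)$. By Lemma 3 and Markov's inequality, every small dyadic cube $Q\ni\theta_0$ satisfies

$$\mathbb P\big(|I(a[0,r),Q)|>e^{\delta r}\big)\le1/(3D_0^2)$$

for all large $r$. Lemma 4 then provides $\ell_0\ge D_0^2$ such that the average of $\pi$ over the subcubes of $Q$ of generation $\ell_0$ is at most $D_0^{-2}$. All but a fraction $1/D_0$ of these subcubes have $\pi\le1/D_0$.

Since $e^{-\beta D_i}\le1/D_{i+1}$, Lemma 6 can be iterated on them. The parameters that are not tame thus occupy a fraction of $Q$ at most

$$1/D_0+\sum_{i\ge0}e^{-\beta D_i}.$$

This is arbitrarily small for large $D_0$. The complement of the tame set therefore has dyadic density zero at almost every point, and so it is null.

Now let $\theta$ be tame. We have $\ell_{i+1}\le\ell_i^2$, and $D_i$ is a constant multiple of $\ell_{i+1}^{1/4}$. For every large $t$, there are consequently a scale $\ell\in[\sqrt{t/2},t/2]$ and a cube $Q\in\mathcal Q_\ell$ containing $\theta$ with $\pi(Q)\le\exp(-c\ell^{1/4})$. Apply (9) and Lemma 5 with $u=r=t$. □

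### D. Regeneration

From now on, $\theta$ is a fixed parameter satisfying Proposition 1. Choose $R$ with $\mathbb P(\rho(a[0,t))\le R/4)\ge1/2$ for all $t$, and let $\mathbb B$ be the closed ball of radius $R$.

Call a word *settled* if $\Lambda(\omega)\le1/2$ and $\rho(\omega)\le R/2$. Along a settled word, every composition of branches maps $\mathbb B$ into itself and contracts by a factor $1/2$. Call a time $u$ settled if $a[0,u)$ is. Uniformly in $u$, for integers $b\ge1$,

$$\mathbb P\big(\text{no time in }(u,u+b^2]\text{ is settled}\big)\le Ce^{-cb}.\tag{10}$$

To see this, consider the times $u+ib$ for $1\le i\le b$. The contributions to $\rho$ of the suffixes of length at most $b$ are independent, and each is at most $R/4$ with probability at least $1/2$. By (2), except with probability $Cbe^{-cb}$, at all these times $\Lambda\le1/2$ and the longer suffixes contribute at most $R/4$.

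Say that there is a *split at time $t$* if two trajectories starting in $\mathbb B$ have the same modes before $t$ and different modes at $t$. This event depends only on $a[0,t)$. By Proposition 1, it has probability at most $C\exp(-ct^{1/8})$. Hence there are $T\ge1$ and a word $\omega_*$ of length $T$ such that

$$E=\{a[0,T)=\omega_*,\text{ and there is no split at any time }t>T\}$$

has positive probability.

The *label* of $x\in\mathbb B$ is the list $(s_0,\dots,s_T)$ of its modes along $\omega_*$. Let $\mathcal Y$ be the finite set of labels. On $E$, points with the same label have the same modes forever.

**Proposition 2.** *Almost surely, the sequence of letters decomposes into settled words $V_0V_1V_2\cdots$ such that:*

*1) the $V_i$ are independent, and identically distributed for $i\ge1$;*

*2) their lengths have finite moments of all orders;*

*3) $V_iV_{i+1}\cdots\in E$ for every $i\ge1$.*

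*Proof.* Define the failure time $\phi$ of a sequence to be $T$ if it does not begin with $\omega_*$, and otherwise the first split time after $T$. The event $\{\phi\le t\}$ depends only on the first $t$ letters. Also $E=\{\phi=\infty\}$, and $\mathbb P(t<\phi<\infty)\le C\exp(-ct^{1/8})$.

We make successive trials. The first is at the first settled time $u\ge T$. A trial at $u$ succeeds if $a[u,\infty)\in E$. Otherwise, the next trial is at the first settled time not earlier than $u+\phi(a[u,\infty))$. Trial times are stopping times, so each trial succeeds with conditional probability $\mathbb P(E)$. Let $V_0$ be the word that precedes the successful trial.

If $|V_0|>T+2b^3$, then one of three things happens:

- the first $b$ trials fail;
- an interval of length $b^2$ starting by time $T+2b^3$ contains no settled time;
- some shift by at most $T+2b^3$ has $b^2<\phi<\infty$.

By (10) and the tail bound on $\phi$, this has probability at most $Cb^3\exp(-cb^{1/4})$. So $|V_0|$ has all moments, under $\mathbb P$ and hence under $\mathbb P(\cdot\mid E)$.

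Whether $u$ is a trial time depends only on $a[0,u)$. Thus, for each possible value $V$ of $V_0$, with $u=|V|$,

$$\{V_0=V\}=\{a[0,u)=V\}\cap\{a[u,\infty)\in E\}.$$

On this event there is no split after time $u+T$. Indeed, two trajectories from $\mathbb B$ whose modes agree through time $u+T$ are in $\mathbb B$ at time $u$ and have the same label there. Splits up to time $u+T$ are determined by $V\omega_*$. Therefore $\{V_0=V\}$ is either contained in $E$ or disjoint from $E$.

It follows that, under both $\mathbb P$ and $\mathbb P(\cdot\mid E)$, the sequence that follows $V_0$ is independent of $V_0$ and has law $\mathbb P(\cdot\mid E)$. Iterating the construction proves the proposition. □

### E. Proof of Theorem 1

By (3), (7), and (10), all trajectories from a given bounded set lie in $\mathbb B$ at some almost surely finite stopping time. We may thus consider initial states in $\mathbb B$.

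For $i\ge1$, let $\zeta_i\in\mathbb B$ be the state at the beginning of $V_i$, and let $Y_i$ be its label. The word $V_i\omega_*$ is a prefix of an element of $E$. Hence $Y_i$ and $V_i$ determine both the itinerary along $V_i$ and the next label:

$$Y_{i+1}=\chi(Y_i,V_i),\qquad\zeta_{i+1}=F_{V_i,\mathbf s(Y_i,V_i)}(\zeta_i,\theta).\tag{11}$$

So $(Y_i)$ is a finite Markov chain. We regard (11) as a Markov chain $Z_i=(Y_i,\zeta_i)$ on all of $\mathcal Y\times\mathbb B$, with kernel $P$. Its second component contracts by $1/2$ at every step.

*1) Synchronization.* Trajectories with the same $Y_1$ have the same modes after $V_0$, and by (7) they approach each other exponentially fast. Every bounded set thus meets at most $|\mathcal Y|$ classes of eventual agreement of the modes. This proves part 1) with $M=|\mathcal Y|$.

*2) The Poisson equation.* Let $\mathcal C_1,\dots,\mathcal C_q$ be the recurrent classes of $(Y_i)$, and let $\iota$ index the one that is entered. Fix a class $\mathcal C$ and an observable $\varphi$.

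For $z=(y,x)$, let $\Sigma(z,V)$ be the sum of $\varphi$ along $V$, starting from $x$ and following the itinerary $\mathbf s(y,V)$. We have $|\Sigma|\le C|V|^2$, and $\Sigma$ is $e^{C|V|}$-Lipschitz in $x$. Put $\overline\Sigma(z)=\mathbb E\Sigma(z,V_1)$. Separating the cases $|V_1|\le ci$ and $|V_1|>ci$ shows that

$$|\overline\Sigma(y,x)-\overline\Sigma(y,x')|=O(i^{-2})\qquad\text{if }\|x-x'\|\le2^{1-i}R.$$

Let $\widehat P=(I+P)/2$ be the lazy kernel. In $i$ steps it makes at least $i/4$ moves, except with exponentially small probability. Coupling two copies gives, uniformly,

$$\widehat P^i\overline\Sigma(y,x)=\widehat P^i\overline\Sigma(y,0)+O(i^{-2}).$$

The lazy label chain mixes geometrically on $\mathcal C$. Applying $\widehat P^i$ once more, we find that $\widehat P^{2i}\overline\Sigma$ has oscillation $O(i^{-2})$ on $\mathcal C\times\mathbb B$.

The kernel $P$ is Feller on this compact set, so it has an invariant law $\nu$. The series

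$$h=\tfrac12\sum_{i\ge0}\big(\widehat P^i\overline\Sigma-\nu(\overline\Sigma)\big)$$

converges uniformly. Its sum is continuous and satisfies $h-Ph=\overline\Sigma-\nu(\overline\Sigma)$.

The same argument solves the Poisson equation for every Lipschitz function of $Z$. The martingale strong law and uniform approximation then show that the averages of every continuous function of $Z_i$ converge to its $\nu$-mean.

*3) Limit theorems.* The formula $\mu(\varphi)=\nu(\overline\Sigma)/\mathbb E|V_1|$ defines a probability measure $\mu$. After the chain enters $\mathcal C$, the variables

$$\Delta_i=\Sigma(Z_i,V_i)-\mu(\varphi)|V_i|+h(Z_{i+1})-h(Z_i)$$

are martingale differences bounded by $C|V_i|^2$. Their conditional variances are continuous functions of $Z_i$, so the averages of these variances converge to a constant. The martingale strong law and the functional central limit theorem [20] therefore apply.

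The number of words completed by time $t$ is almost surely asymptotic to $t/\mathbb E|V_1|$. The initial part and the last incomplete word contribute $o(\sqrt t)$, because $|V_1|$ has all moments. This proves parts 2) and 3) for a fixed initial state.

To obtain part 2) for all initial states simultaneously, apply the strong law to the finitely many chains (11) started from $Z_1=(y,0)$, $y\in\mathcal Y$. Every trajectory is asymptotic to one of them.

*4) Stationarity.* Each recurrent class is entered with positive probability from some initial state: take a point whose label lies in the class, and use the event $E$.

Apply Proposition 1 on the interval $[t-t_0,t)$, using (3) to bound $X_{t-t_0}$. For large $t_0$, this gives

$$\limsup_{t\to\infty}\mathbb P\big(\min_j|g_j(X_t,\theta)|<\varepsilon_{t_0}\big)\le C\exp(-ct_0^{1/8}).$$

By part 2), the empirical measures converge weakly. The portmanteau theorem and Fatou's lemma, followed by $t_0\to\infty$, show that each $\mu_i$ gives no mass to the switching set.

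Let $\mathsf P$ be the kernel of (1), and let $f$ be bounded and continuous. The function $\mathsf Pf$ is continuous off the switching set, and the averages of $f(X_{t+1})-\mathsf Pf(X_t)$ tend to zero. Hence $\mu_i(f)=\mu_i(\mathsf Pf)$, which is stationarity. By Birkhoff's theorem and part 2), every ergodic stationary law is the $x$-marginal of some $\mu_i$. This proves part 4).

Finally, let $|\mathcal A|=1$. The words $V_i$, $i\ge1$, all coincide, so $(Y_i)$ is eventually periodic. By (11), every trajectory converges to one of finitely many cycles. These avoid the switching set by part 4), so by continuity they are periodic orbits of (1). □
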